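# Second-order conditions for control problems with transversal growth of the Hamiltonian and controls of bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for ordinary differential equations with $C^2$ data, endpoint constraints of equality and inequality type, and a closed control set. The usual quadratic growth of the Hamiltonian is replaced by a weaker hypothesis: for one multiplier, the minimizers of the Hamiltonian stay bounded and the Weierstrass excess satisfies $E+(\partial_tE)^2\ge c|v-u(t)|^2$ on bounded sets. Under this hypothesis, bounded variation of the control and positivity of an explicit second variation imply bounded strong quadratic growth of the violation function, the control being measured in $L^1$. The converse holds if the control set is second order regular. The control may have infinitely many jumps and a Cantor part, and the latter contributes its own term to the second variation. No qualification of the endpoint constraints is needed. The result contains Osmolovskii's sufficient condition for linearly independent gradients of control constraints.

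**Mathematics Subject Classification.** 49K15.

**Keywords and phrases.** Pontryagin's principle, second variation, quadratic growth, bounded variation, Cantor part, Young measure.

## 1. Introduction

This paper concerns second order conditions for a bounded strong minimum in problems with control and endpoint constraints. Its starting point is Theorem 4.1 of Osmolovskii [15]. That theorem derives quadratic growth of the violation function from three hypotheses: linear independence of the gradients of active control constraints, quadratic growth of the Hamiltonian uniformly in time, and coercivity of a maximum of quadratic forms on the critical cone. Bonnans and Osmolovskii [7] treated positively independent gradients under additional assumptions on the endpoint constraints, and Bonnans, Dupuis and Pfeiffer [6] treated state and mixed constraints.

Uniform quadratic growth of the Hamiltonian forces the control to be Lipschitz continuous. Explicit conditions for discontinuous controls are known when there are finitely many switchings. For broken extremals see Milyutin and Osmolovskii [13] and Osmolovskii [14,16]. For bang-bang controls see Sarychev [20], Agrachev, Stefani and Zezza [2], Osmolovskii and Maurer [17], and Poggiolini and Spadini [18]. Recently Agrachev and Motta [1] treated finite concatenations of regular arcs. Christof and Wachsmuth [10] and Wachsmuth and Wachsmuth [21] gave abstract no-gap conditions involving a curvature functional, which they computed under structural assumptions on the switching set.

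Here no switching structure is prescribed. We assume the *transversal growth condition* of Definition 3.2, which lets the time derivative of the Hamiltonian make up for a lack of growth in the control. Under this condition, and for any closed control set, bounded variation of the control and positivity of a second variation $\Omega$ imply quadratic growth of the violation function, with the control measured in $L^1$. Conversely, such growth always forces the control to have bounded variation, and for second order regular control sets it forces $\Omega$ to be positive. These statements form Theorem 4.4.

The theorem contains [15, Thm. 4.1]. It applies to positively independent gradients without endpoint qualifications, a setting singled out in the introduction of [15]. Its main novelty is that it covers infinitely many jumps, points where the strengthened Legendre condition fails, and singular continuous controls. To our knowledge, the term of $\Omega$ carried by the Cantor part of the control has not appeared before. It cannot be omitted even for a smooth strictly convex Lagrangian in one variable (Example 4.7). Singular arcs and mixed constraints are outside our sufficient condition.

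Sections 2 and 3 introduce the problem and the growth conditions, and Section 4 states the main result. Section 5 reduces sufficiency to an inequality for a second order model. Section 6 describes the limits of normalized variations, and Section 7 prepares the converse. The theorem is proved in Section 8 and the basic lemmas in Section 9. Section 10 deals with control sets given by inequalities.

The violation function and its estimate by Lagrange functions come from [12,15]. Normalizing a sequence by the integral of the excess goes back to Hestenes [11]. Inserting a fast time at a jump is the idea behind graph completions [8]. The pointwise curvature term is a second subderivative [19], and second order regularity is taken from [5]. We use standard facts on differentiation of measures [3], Young measures [4,22], measurable selections and Lyapunov's convexity theorem [9].

## 2. The problem. Pontryagin multipliers

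Problem (P) is to minimize $\phi_0(\eta)$, where $\eta=(y(0),y(T))$, over $(u,y)\in L^\infty(0,T;\mathbb R^m)\times W^{1,1}(0,T;\mathbb R^n)$ subject to
$$\dot y=f(u,y),\qquad u(t)\in U\quad\text{a.e.},$$
$$\phi_i(\eta)\le0\quad(1\le i\le r_1),\qquad \phi_i(\eta)=0\quad(r_1<i\le r).$$
The maps $f$ and $\phi=(\phi_0,\dots,\phi_r)$ are $C^2$, and $U\subset\mathbb R^m$ is closed. We fix a feasible point $w=(u,y)$, with $u$ a bounded Borel map into $U$. The letter $K$ denotes constants that may change from line to line.

Let $\mathcal N$ be the cone of all $x\in\mathbb R^{r+1}$ such that $x_i\le0$ for $i=0$ and for the active inequality constraints, and $x_i=0$ for $i>r_1$. For a row vector $\mu$, let $p=p^\mu$ solve $-\dot p=pf_y(u,y)$, $p(T)=\mu\phi_{y_T}(\eta)$. Put
$$H^\mu(t,v)=p(t)f(v,y(t)),\qquad H_y^\mu(t,v)=p(t)f_y(v,y(t)).$$
The derivatives $H_u^\mu(t)$, $H^\mu_{uu}(t)$, $H^\mu_{yy}(t)$ of $pf$ are evaluated along $w$.

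Denote by $\Lambda$ the set of all $\mu$ with $|\mu|\le1$ such that
$$\mu\mathcal N\le0,\qquad p(0)=-\mu\phi_{y_0}(\eta),\qquad H^\mu(t,u(t))=\min_{v\in U}H^\mu(t,v)\ \text{ a.e.}$$
This set is convex and compact and contains $0$. Pontryagin's principle says that $\Lambda\ne\{0\}$.

Define
$$B^\mu(t,v',v)=p(t)\big[f_y(v,y(t))f(v',y(t))-f_y(v',y(t))f(v,y(t))\big].$$
Then $\partial_tH^\mu(t,v)=B^\mu(t,u(t),v)$ a.e., and $B^\mu(t,v,v)=0$.

Let $\mu\in\Lambda$. The minimum of $H^\mu(t,\cdot)$ over the closure of the range of $u$ is Lipschitz in $t$, with derivative $B^\mu(t,u(t),u(t))=0$ a.e. Hence it is constant. Subtracting this constant from $H^\mu$ gives the *excess* $E^\mu(t,v)$. It is continuous, is nonnegative on $[0,T]\times U$, vanishes at $v=u(t)$ for a.a. $t$, and satisfies
$$E^\mu(t',v)-E^\mu(t,v)=\int_t^{t'}B^\mu(s,u(s),v)\,ds. \tag{2.1}$$

## 3. Growth conditions

For a variation $\delta w=(\delta u,\delta y)$, put $\delta\eta=(\delta y(0),\delta y(T))$, $\delta\phi=\phi(\eta+\delta\eta)-\phi(\eta)$ and $\chi=\dot y+\delta\dot y-f(w+\delta w)$. As in [15], the *violation function* is
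$$\sigma(\delta w)=(\delta\phi_0)_++\sum_{i=1}^{r_1}\phi_i(\eta+\delta\eta)_++\sum_{i>r_1}|\phi_i(\eta+\delta\eta)|+\|\chi\|_1 .$$

A group of state components is *unessential* if $f$ does not depend on them and $\phi$ is affine in their endpoint values. Fix such a group, possibly empty, and let $\underline y$ collect the other components. Let $\mathcal S$ be the set of sequences $\{\delta w_k\}$ such that
$$u+\delta u_k\in U\ \text{a.e.},\quad \sup_k\|\delta u_k\|_\infty<\infty,\quad |\delta y_k(0)|+\|\delta\underline y_k\|_\infty+\sigma(\delta w_k)\to0 .$$

**Definition 3.1** (cf. [15]). Let $\gamma$ be a nonnegative functional. *Bounded strong $\gamma$-sufficiency* holds at $w$ if there is $C>0$ such that every sequence in $\mathcal S$ satisfies $\sigma(\delta w_k)\ge C\gamma(\delta w_k)$ for all large $k$.

If $\gamma$ vanishes only at zero, this property implies a strict bounded strong minimum and growth of order $\gamma$ of the cost, as in [15, Thm. 3.5].

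The order used in [15] is
$$\gamma_\Gamma(\delta w)=\|\delta y\|_\infty^2+\int_0^T\Gamma(\delta u)\,dt,$$
where $\Gamma$ is locally Lipschitz, positive away from $0$, and equal to $|\cdot|^2$ near $0$. It is assumed there that, for some multiplier and some $C>0$,
$$E^\mu(t,v)\ge C\,\Gamma(v-u(t))\quad\text{for all }v\in U\text{ and a.a. }t. \tag{3.1}$$
We weaken this assumption as follows.

**Definition 3.2.** A multiplier $\hat\mu\in\Lambda$, with excess $\hat E$, satisfies the *transversal growth condition* if the zero set of $\hat E$ in $[0,T]\times U$ is bounded, and for every compact $V\subset U$ there is $c>0$ such that
$$\hat E(t,v)+\big(\partial_t\hat E(t,v)\big)^2\ge c\,|v-u(t)|^2\quad\text{for all }v\in V\text{ and a.a. }t. \tag{3.2}$$

We use the orders
$$\gamma_1(\delta w)=\|\delta y\|_\infty^2+\|\delta u\|_1^2,\qquad \hat\gamma(\delta w)=\gamma_1(\delta w)+\int_0^T\hat E(t,u+\delta u)\,dt .$$
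If $\hat\mu$ satisfies (3.1), then it satisfies the transversal growth condition, and $\hat\gamma\ge\min\{1,C\}\gamma_\Gamma$ on $\mathcal S$.

## 4. Second order conditions

For the following definitions, suppose that $u$ has bounded variation. We take it right-continuous, and continuous at $T$. Let $Du$ be its derivative and $D^cu$ the Cantor part of $Du$.

Let $\Theta=\{t_i\}$ be the at most countable set consisting of $0$, $T$ and the jump points of $u$. Put $\mathbb R_i=\mathbb R$ if $0<t_i<T$, $\mathbb R_i=(0,\infty)$ if $t_i=0$, and $\mathbb R_i=(-\infty,0)$ if $t_i=T$. Put $u_i(s)=u(t_i-)$ for $s<0$ and $u_i(s)=u(t_i+)$ for $s\ge0$. The *extended time* $\mathbb T$ is the ordered set obtained from $[0,T]$ by replacing each $t_i$ with a copy of $\mathbb R_i$. Its projection onto $[0,T]$ is written $\vartheta\mapsto t(\vartheta)$.

Let $\mathcal T(v)$ be the contingent cone to $U$ at $v$. A probability measure written in place of a control argument means integration in that argument. Dirac measures are written $\delta_v$.

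**Definition 4.1.** A *direction* is a tuple $X=(a,\pi,\xi,\mathfrak m)$ in which

- $a\in\mathbb R^n$;
- $\pi_t$ is a Borel family of probability measures, carried by $\mathcal T(u(t))$ for a.a. $t$;
- $\xi$ is a real function in $L^1(|D^cu|)$;
- $\mathfrak m_{i,s}$, $s\in\mathbb R_i$, are Borel families of probability measures on one compact subset of $U$;

and
$$\|X\|:=|a|+\int_0^T\langle\pi_t,|e|\rangle\,dt+\int|\xi|\,|D^cu|+\sum_i\int_{\mathbb R_i}\langle\mathfrak m_{i,s},|v-u_i(s)|\rangle\,ds<\infty .$$

Thus $\pi$ describes small changes $e$ of the control, $\xi$ describes a time shift of its Cantor part, and $\mathfrak m_i$ describes the control near $t_i$ in a fast time.

Let $\mathcal F$ be the class of continuous functions $F(t,v)$ with continuous derivative $F_v$. Put $\bar e(t)=\langle\pi_t,e\rangle$. For $F\in\mathcal F$ define a finite measure on $\mathbb T$ by
$$d_XF=\begin{cases}F_v(t,u(t))\,\big(\bar e(t)\,dt+\xi(t)\,D^cu\big)&\text{on }[0,T]\setminus\Theta,\\[2pt] \big(F(t_i,\mathfrak m_{i,s})-F(t_i,u_i(s))\big)\,ds&\text{on }\mathbb R_i .\end{cases}$$

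Let $\dot\Phi=f_y(u,y)\Phi$, $\Phi(0)=\mathrm{Id}$, and put $\tilde f(t,v)=\Phi(t)^{-1}f(v,y(t))$. The state variation of $X$ is
$$z(\vartheta)=\Phi(t(\vartheta))\Big(a+\int_{\vartheta'<\vartheta}d_X\tilde f\Big),\qquad z_T=\Phi(T)\Big(a+\int_{\mathbb T}d_X\tilde f\Big).$$
Put $\zeta=(a,z_T)$ and $\ell(X)=\phi'(\eta)\zeta$. The direction is *critical* if $\ell(X)\in\mathcal N$.

For $\mu\in\Lambda$ define
$$q^\mu(t,e)=\liminf_{\substack{\tau\to+0,\ e'\to e\\ u(t)+\tau e'\in U}}\frac{E^\mu(t,u(t)+\tau e')}{\tau^2},$$
with value $+\infty$ for $e\notin\mathcal T(u(t))$. Define also a row vector and a scalar measure by
$$b^\mu(t)=B^\mu_{v'}(t,u(t),u(t)),\qquad D^\mu=b^\mu D^cu .$$

The *second variation* at a critical direction is $\Omega(X,\mu)=R(X,\mu)+\mathcal E(X,\mu)$, where
$$R(X,\mu)=\tfrac12\mu\phi''(\eta)[\zeta,\zeta]+\tfrac12\int_0^TH^\mu_{yy}[z,z]\,dt+\int_{\mathbb T}(d_XH^\mu_y)\,z, \tag{4.1}$$
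$$\mathcal E(X,\mu)=\int_0^T\langle\pi_t,q^\mu(t,\cdot)\rangle\,dt+\tfrac12\int\xi^2\,dD^\mu+\sum_i\int_{\mathbb R_i}s\,B^\mu(t_i,u_i(s),\mathfrak m_{i,s})\,ds . \tag{4.2}$$

**Lemma 4.2.** *Let $X$ be critical and $\mu\in\Lambda$. Then $D^\mu\ge0$ and $\mu\ell(X)=0$. Moreover, $H^\mu_u(t)e=0$ a.e. for $\pi_t(de)\,dt$, and $E^\mu(t_i,v)=0$ a.e. for $\mathfrak m_{i,s}(dv)\,ds$.*

This is proved in Section 9.1. By (2.1), the numbers $B^\mu(t_i,u(t_i\pm),v)$ are the one-sided derivatives of $E^\mu(\cdot,v)$ at $t_i$. Hence all three terms of (4.2) have nonnegative integrands, and $\Omega$ is well defined in $(-\infty,+\infty]$.

**Definition 4.3** (cf. [5]). Put
$$\mathcal T^2(v,e)=\{h\mid \operatorname{dist}(v+\varepsilon e+\varepsilon^2h,U)=o(\varepsilon^2)\text{ as }\varepsilon\to+0\}.$$
The set $U$ is *second order regular* at $v$ if, whenever $v+\tau_ke+\tau_k^2h_k\in U$ with $\tau_k\to+0$ and $\tau_kh_k\to0$, the set $\mathcal T^2(v,e)$ is nonempty and $\operatorname{dist}(h_k,\mathcal T^2(v,e))\to0$.

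If this holds at $u(t)$, then Taylor's formula gives, for $e\in\mathcal T(u(t))$ with $H^\mu_u(t)e=0$,
$$q^\mu(t,e)=\tfrac12H^\mu_{uu}(t)[e,e]+\inf\{H^\mu_u(t)h\mid h\in\mathcal T^2(u(t),e)\}. \tag{4.3}$$

**Theorem 4.4.** *Let $w=(u,y)$ be a feasible point of* (P)*, where $f$ and $\phi$ are $C^2$ and $U$ is closed. Consider the condition*

(A) *$u$ has bounded variation, and for every critical direction $X$ with $\|X\|>0$ there is $\mu\in\Lambda$ such that $\Omega(X,\mu)>0$.*

(a) *If some $\hat\mu\in\Lambda$ satisfies the transversal growth condition and* (A) *holds, then bounded strong $\hat\gamma$-sufficiency holds at $w$.*

(b) *If bounded strong $\gamma_1$-sufficiency holds at $w$, then $u$ has bounded variation. If, in addition, $U$ is second order regular at $u(t)$ for a.a. $t$, then there is $c>0$ such that*
$$\sup_{\mu\in\Lambda}\Omega(X,\mu)\ge c\|X\|^2\quad\text{for all critical }X. \tag{4.4}$$

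*In particular, under transversal growth and second order regularity, condition* (A)*, bounded strong $\gamma_1$-sufficiency and bounded strong $\hat\gamma$-sufficiency are equivalent.*

Here "$u$ has bounded variation" is understood up to a change on a null set. The next statement is proved in Section 10.

**Proposition 4.5.** *Let $U=\{v\mid g(v)\le0\}$, where $g$ is a $C^2$ vector function whose active gradients are positively linearly independent at each point of $U$.*

(a) *The set $U$ is second order regular. For $\mu\in\Lambda$, a.a. $t$, and $e\in\mathcal T(u(t))$ with $H^\mu_ue=0$,*
$$q^\mu(t,e)=\tfrac12\max\big\{(H^\mu_{uu}+\alpha g''(u))[e,e]\ \big|\ \alpha\ge0,\ \alpha g(u)=0,\ H^\mu_u+\alpha g'(u)=0\big\}.$$

(b) *The hypotheses of* [15, Thm. 4.1] *imply* (A)*. Hence that theorem follows from Theorem 4.4*(a).

**Remark 4.6.** Suppose that, at a jump point, $\hat E(t_i,\cdot)$ vanishes only at $u(t_i\pm)$. For a critical direction, let $\alpha(s)$ be the weight that $\mathfrak m_{i,s}$ gives to the value different from $u_i(s)$, and put $\xi_i=\int_{s<0}\alpha\,ds-\int_{s>0}\alpha\,ds$. Write $[\cdot]$ for jumps at $t_i$.

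Then $z$ jumps by $[f]\xi_i$. The contribution of $\mathbb R_i$ to (4.1) is $[H^\mu_y]z_{\rm av}\xi_i$, where $z_{\rm av}$ is the mean of the one-sided values of $z$. Its contribution to (4.2) is
$$D_i\int|s|\alpha(s)\,ds\ge\tfrac12D_i\xi_i^2,\qquad D_i=B^\mu(t_i,u(t_i+),u(t_i-)),$$
with equality for a shift of the switching time. These are the corner terms of [13,14].

**Example 4.7.** Let $L,\psi\in C^2(\mathbb R)$, with $L$ superlinear but not necessarily convex. Minimize
$$\int_0^T(L(u)+y)\,dt+\psi(y(T)),\qquad \dot y=u\in\mathbb R,\quad y(0)=0,$$
the integral being represented by an additional state. Let $w$ satisfy Pontryagin's principle, and suppose that the Hamiltonian has a unique minimizer at $t=0$ and at $t=T$.

Up to a positive factor there is one multiplier, and $\dot p=-1$, $B(t,v',v)=v'-v$. So transversal growth holds for *every* such $L$. The control is nondecreasing and may have infinitely many jumps. Differentiating $L'(u)=-p$ gives $L''(u)\dot u=1$ a.e. Thus $R=\frac12\psi''z_T^2$, where $\psi''=\psi''(y(T))$ and $z_T$ is the variation of $y(T)$, and
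$$\mathcal E=\int_0^T\frac{\langle\pi_t,e^2\rangle}{2\dot u}\,dt+\frac12\int\xi^2D^cu+\sum_i\int|s|\,\langle\mathfrak m_{i,s},|v-u_i(s)|\rangle\,ds .$$

The measures $\mathfrak m_{i,s}$ are carried by $[u(t_i-),u(t_i+)]$. Hence a displacement $x_i$ of $z$ at a jump costs at least $x_i^2/(2[u])$. With $\Delta=u(T)-u(0)$, the Cauchy–Schwarz inequality gives $\mathcal E\ge z_T^2/(2\Delta)$, with equality for a time shift of the whole control. Also $\mathcal E>0$ when $\|X\|>0$. Therefore $\gamma_1$-sufficiency holds if and only if
$$1+\psi''\Delta>0 .$$

Now let $L\in C^\infty$, and let $L''\ge0$ vanish exactly on a nowhere dense compact set $A\subset(u(0),u(T))$ of positive measure. Then $L$ is strictly convex, $u$ is continuous, and $\int\dot u\,dt=\Delta-\operatorname{meas}A$. The classical second variation is positive on all nonzero variations as soon as $1+\psi''(\Delta-\operatorname{meas}A)>0$. This does not guarantee even a weak minimum: the control $u(\min\{t+\varepsilon,T\})$ changes the cost by $\frac12\varepsilon^2\Delta(1+\psi''\Delta)+o(\varepsilon^2)$.

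**Example 4.8.** The exponent $2$ on the right of (3.2) cannot be increased. Given $\kappa>0$, choose an integer $j$ with $2j\kappa>1+\kappa$. Minimize
$$\int_{-1}^1(|u|^{2+\kappa}+t^{2j}u)\,dt-\Big(\int_{-1}^1u\,dt\Big)^2,\qquad 0\le u\le1,$$
with time and the two integrals represented by states with fixed initial values. At $u=0$ the excess is $v^{2+\kappa}+t^{2j}v$. By Lemma 4.2 there is no nonzero critical direction, so (A) holds.

For $0<\lambda<1$, take the control equal to $\alpha$ on $[-\lambda,\lambda]$ and to $0$ elsewhere, where $\alpha^{1+\kappa}=\lambda^{2j}$. Its cost is at most $4\lambda\alpha^2(\alpha^\kappa-\lambda)<0$. Hence $u=0$ is not a weak minimum.

## 5. Reduction of bounded strong sequences

### 5.1. The second order model

A *relaxed control* is a Borel family $\rho=(\rho_t)$ of probability measures on a compact subset of $U$. In a sequence of relaxed controls, this compact set is always the same for all members. Put
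$$\Delta F(t,\rho)=F(t,\rho_t)-F(t,u(t)),\qquad \|a,\rho\|=|a|+\int_0^T\langle\rho_t,|v-u(t)|\rangle\,dt .$$
To a pair $(a,\rho)$ we associate $z(t)=\Phi(t)\big(a+\int_0^t\Delta\tilde f(s,\rho)\,ds\big)$, $\zeta=(a,z(T))$ and $\ell(a,\rho)=\phi'(\eta)\zeta$. The map $\ell$ is affine. Define $R(a,\rho,\mu)$ by (4.1), with the last term replaced by $\int_0^T\Delta H^\mu_y(t,\rho)z\,dt$, and set
$$Q(a,\rho,\mu)=R(a,\rho,\mu)+\int_0^TE^\mu(t,\rho_t)\,dt .$$

For a pair $(\rho,\delta y)$, define $\sigma$ as before, with $\chi=\dot y+\delta\dot y-f(\rho,y+\delta y)$. Put $\Psi(\mu)=\mu\,\delta\phi-\int_0^Tp\chi\,dt$. For $\mu\in\Lambda$, integration by parts and the signs of $\mu$ give
$$\Psi(\mu)=\mu\big(\delta\phi-\phi'(\eta)\delta\eta\big)+\int_0^Tp\big[f(\rho,y+\delta y)-f(u,y)-f_y(u,y)\delta y\big]dt\le k_0\sigma, \tag{5.1}$$
where $k_0$ depends only on $w$.

**Lemma 5.1.** *Let $\delta y_k$ be uniformly bounded, and put $a_k=\delta y_k(0)$. Suppose that $\varepsilon_k\to+0$, $\|a_k,\rho_k\|=O(\varepsilon_k)$ and $\|\chi_k\|_1=O(\varepsilon_k^2)$. Then, uniformly in $\mu\in\Lambda$,*
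$$\|\delta y_k-z_k\|_\infty=O(\varepsilon_k^2),\quad \delta\phi_k=\ell(a_k,\rho_k)+O(\varepsilon_k^2),\quad \Psi_k(\mu)=Q(a_k,\rho_k,\mu)+o(\varepsilon_k^2).$$

*Proof.* Gronwall's lemma gives $\|\delta y_k\|_\infty=O(\varepsilon_k)$. Next,
$$f(\rho,y+\delta y)=f(\rho,y)+f_y(u,y)\delta y+O\big(|\delta y|^2+|\delta y|\langle\rho,|v-u|\rangle\big).$$
A second use of Gronwall's lemma gives the first two assertions. The integrand in (5.1) equals
$$E^\mu(t,\rho_t)+\Delta H^\mu_y(t,\rho)\delta y+\tfrac12pf_{yy}(\rho,y)[\delta y,\delta y]+o(|\delta y|^2).$$
Since $f_{yy}(\rho_k,y)\to f_{yy}(u,y)$ in $L^1$, the third assertion follows. □

### 5.2. Passage to a fixed compact set of controls

In this subsection $u$ has bounded variation and $\hat\mu$ satisfies the transversal growth condition. Choose $M$ such that $|v|<M$ at all zeros of $\hat E$, and put
$$V=\{v\in U\mid|v|\le M\},\qquad \mathcal G(a,\rho)=|a|^2+\int_0^T\hat E(t,\rho_t)\,dt .$$
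Write $I_\tau(t)=[t-\tau,t+\tau]\cap[0,T]$. Let $\nu_\Theta$ be the sum of $\delta_0$, $\delta_T$ and the atomic part of $|Du|$. Inequality (3.2) is used only through the following estimate, proved in Section 9.2.

**Lemma 5.2.** *There is $K$ such that, for all $t\notin\Theta$, $v\in V$, $\tau>0$ and all $m\times m$ matrices $P$ of norm at most one,*
$$|P(v-u(t))|\le K\Big(\frac{\hat E(t,v)}\tau+\tau+\nu_\Theta(I_\tau(t))\Big)+|P\,Du|(I_\tau(t)). \tag{5.2}$$

Integrating (5.2) with $P=\mathrm{Id}$ and optimizing in $\tau$, we obtain
$$\|a,\rho\|^2\le K\mathcal G(a,\rho)\quad\text{for all }\rho\text{ carried by }V. \tag{5.3}$$

**Proposition 5.3.** *Suppose that there is $c_0>0$ such that*
$$\max_{\mu\in\Lambda}Q(a,\rho,\mu)+c_0^{-1}\operatorname{dist}(\ell(a,\rho),\mathcal N)^2\ge c_0\,\mathcal G(a,\rho) \tag{5.4}$$
*whenever $\rho$ is carried by $V$ and $\mathcal G(a,\rho)\le c_0$. Then bounded strong $\hat\gamma$-sufficiency holds.*

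*Proof.* Take a sequence in $\mathcal S$ and omit its index. The constants in $O(\cdot)$ may depend on the sequence, but $K$ and $K_1$ will not. Put $v=u+\delta u$ and $a=\delta y(0)$.

The functions $\delta y$ are uniformly bounded, and their essential components tend to zero. Hence (5.1) gives $\int\hat E(t,v)\,dt\le k_0\sigma+o(1)\to0$.

Let $A=\{t\mid v(t)\notin V\}$, and let $\tilde v$ equal $u$ on $A$ and $v$ elsewhere. Put $\mathcal G=\mathcal G(a,\tilde v)$ and $\mathcal G'=\int_A\hat E(t,v)\,dt$. Since $\hat E$ is bounded away from zero on bounded subsets of $[0,T]\times(U\setminus V)$, we have $\operatorname{meas}A=O(\mathcal G')$. Together with (5.3), this gives $\|\delta u\|_1\to0$. Hence $\|\delta y\|_\infty\to0$ and $\hat\gamma\to0$.

It suffices to consider the members with $\sigma<\hat\gamma$. Lemma 5.1 applies to them with $\varepsilon^2=\hat\gamma$. Replacing $v$ by $\tilde v$ changes $z$ by $O(\hat\gamma)$ and $R$ by $o(\hat\gamma)$. Therefore
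$$\operatorname{dist}(\ell(a,\tilde v),\mathcal N)=O(\hat\gamma),\qquad \Psi(\mu)=Q(a,\tilde v,\mu)+\int_AE^\mu(t,v)\,dt+o(\hat\gamma).$$
Also $\|\delta y\|_\infty+\|\delta u\|_1\le K\|a,\tilde v\|+O(\hat\gamma)$. By (5.3), eventually $\hat\gamma\le K(\mathcal G+\mathcal G')$.

Now (5.1) and (5.4) give $k_0\sigma\ge c_0\mathcal G-o(\hat\gamma)$. By (5.3), $|R(a,\tilde v,\hat\mu)|\le K_1\mathcal G$, so (5.1) with $\mu=\hat\mu$ gives $k_0\sigma\ge\mathcal G'-K_1\mathcal G-o(\hat\gamma)$. These two inequalities yield $\hat\gamma\le K\sigma+o(\hat\gamma)$. □

## 6. Convergence to a direction

Let $u$ have bounded variation. Narrow convergence of families of probability measures means convergence of the integrals of all bounded Carathéodory functions.

**Definition 6.1.** A sequence $(a_k,\rho_k,\varepsilon_k)$ with $\varepsilon_k\to+0$ *converges to a direction $X$* if the following hold.

(C1) We have $a_k/\varepsilon_k\to a$. The measures $\omega_k=\varepsilon_k^{-1}\langle\rho_{k,t},|v-u(t)|\rangle\,dt$ converge weakly\* to a measure $\omega$ with no atoms outside $\Theta$.

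(C2) For each $F\in\mathcal F$, $\ \varepsilon_k^{-1}\int_0^T\Delta F(t,\rho_k)\,dt\to\int_{\mathbb T}d_XF$.

(C3) For each $t_i\in\Theta$, the families $s\mapsto\rho_{k,t_i+\varepsilon_ks}$ converge narrowly to $\mathfrak m_{i,s}$ on bounded intervals of $\mathbb R_i$, and
$$\lim_{S\to\infty}\ \lim_{\alpha\to+0}\ \limsup_k\ \omega_k\{t\mid S\varepsilon_k\le|t-t_i|\le\alpha\}=0 .$$

**Lemma 6.2.** *If $(a_k,\rho_k,\varepsilon_k)$ converges to $X$, then $\varepsilon_k^{-1}\ell(a_k,\rho_k)\to\ell(X)$, and $\varepsilon_k^{-2}R(a_k,\rho_k,\mu)\to R(X,\mu)$ for each $\mu\in\Lambda$.*

**Lemma 6.3.** *In the setting of Section 5.2, let $\rho_k$ be carried by $V$, and let $\mathcal G(a_k,\rho_k)\le\varepsilon_k^2$ with $\varepsilon_k\to+0$. Then a subsequence converges to a direction $X$ with the following property: if $X$ is critical, then along this subsequence*
$$\liminf_k\varepsilon_k^{-2}\int_0^TE^\mu(t,\rho_{k,t})\,dt\ge\mathcal E(X,\mu)\quad\text{for all }\mu\in\Lambda. \tag{6.1}$$

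These lemmas are proved in Sections 9.3 and 9.4.

## 7. Auxiliary assertions

The transversal growth condition is not used in this section.

**Lemma 7.1.** *Let bounded strong $\gamma_1$-sufficiency hold with constant $C$. If $\|\delta y_k\|_\infty\to0$ and $\sigma(\rho_k,\delta y_k)\to0$, then for all large $k$*
$$\sigma(\rho_k,\delta y_k)\ge C\big(\|\delta y_k\|_\infty^2+\|0,\rho_k\|^2\big).$$

*Proof.* Given $(\rho,\delta y)$, choose ordinary controls $v_j$, with values in the same compact set, that converge narrowly to $\rho$. Put
$$\delta y^j(t)=\delta y(t)+\int_0^t\big[f(v_j,y+\delta y)-f(\rho,y+\delta y)\big]ds .$$
Then $\delta y^j\to\delta y$ uniformly, and the residuals $\chi$ converge in $L^1$. So both sides of the inequality converge. A violating sequence of relaxed pairs would therefore produce a violating sequence in $\mathcal S$. □

**Proposition 7.2.** *Bounded strong $\gamma_1$-sufficiency implies that $u$ has bounded variation.*

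*Proof.* Fix $0<d<T/2$ and put $\theta(t)=\min\{1,t/d,(T-t)/d\}$. For $0<\tau\le d/2$, the maps $s_\pm(t)=t\pm\tau\theta(t)$ are bi-Lipschitz homeomorphisms of $[0,T]$. Put $u_\pm=u\circ s_\pm$, $y_\pm=y\circ s_\pm$, and
$$\rho_t=\tfrac12\dot s_+\delta_{u_+}+\tfrac12\dot s_-\delta_{u_-},\qquad \tilde y=\tfrac12(y_++y_-).$$
The function $\tilde y$ has the same endpoints as $y$, and $\|\tilde y-y\|_\infty=O(\tau)$. The residual is
$$\chi=\tfrac12\sum_\pm\dot s_\pm\big[f(u_\pm,y_\pm)-f(u_\pm,\tilde y)\big]=\tfrac14\big[\dot s_+f_y(u_+,\tilde y)-\dot s_-f_y(u_-,\tilde y)\big](y_+-y_-)+O(\tau^2).$$

Let $N_\tau=\|u_+-u\|_1+\|u_--u\|_1$. Since $\|\dot\theta\|_1=2$, we get $\sigma\le K(\tau N_\tau+\tau^2)$ with $K$ independent of $d$. Also $\|0,\rho\|\ge N_\tau/4$. By Lemma 7.1, $N_\tau\le K'\tau$ for small $\tau$, with $K'$ independent of $d$. In particular,
$$\int_d^{T-d}|u(t+\tau)-u(t)|\,dt\le K'\tau .$$
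Hence $|Du|((d,T-d))\le K'$ for every $d$. □

For the rest of this section, let $u$ have bounded variation and let $U$ be second order regular at $u(t)$ for a.a. $t$.

Let $G_j$ be the set of pairs $(t,e)$ such that $|e|\le j$, the set $\mathcal T^2(u(t),e)$ contains a vector of norm at most $j$, and $\operatorname{dist}(u(t)+\varepsilon e,U)\le j\varepsilon^2$ for $0<\varepsilon\le1$. These sets are analytic, hence universally measurable. For a.a. $t$ their sections increase to $\mathcal T(u(t))$.

A direction is called *elementary* if there are disjoint compact sets $Z_0,\dots,Z_N\subset[0,T]\setminus\Theta$, with $Z_1,\dots,Z_N$ Lebesgue null, such that:

- $\pi_t=\delta_0$ for $t\notin Z_0$, and $\pi_t(de)\,dt$ is carried by some $G_j$;
- $\xi$ equals a constant $\theta_l$ on $Z_l$ for $1\le l\le N$, and vanishes elsewhere;
- $\mathfrak m_{i,s}=\delta_{u_i(s)}$, except for $i$ in a finite set and $|s|\le S$, for some $S$.

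**Lemma 7.3.** *For every critical $X$ there are elementary critical directions $X_k$ such that $\|X_k\|\to\|X\|$ and $\Omega(X_k,\mu)\le\Omega(X,\mu)+o(1)$ uniformly in $\mu\in\Lambda$.*

Let $X$ be elementary and critical. A *selection* is a bounded Borel map $h(t,e)$ with $h(t,0)=0$ and $h(t,e)\in\mathcal T^2(u(t),e)$ a.e. for $\pi_t(de)\,dt$. Selections exist by the definition of $G_j$ and the measurable selection theorem.

Let $\mathcal E_h(\mu)$ be the expression (4.2) with $q^\mu(t,e)$ replaced by $\frac12H^\mu_{uu}[e,e]+H^\mu_uh(t,e)$. It is finite and linear in $\mu$, and
$$\inf_h\mathcal E_h(\mu)=\mathcal E(X,\mu)\qquad(\mu\in\Lambda). \tag{7.1}$$
To see this, take a measurable almost minimizer in (4.3), replace it by a fixed selection where its norm exceeds $k$, and let $k\to\infty$.

**Lemma 7.4.** *Let $X$ be elementary and critical, and let $\mathcal E'$ be a convex combination of functions $\mathcal E_h$. There are a sequence $(a_k,\rho_k,\varepsilon_k)$ converging to $X$ and numbers $\lambda_k\in[0,1]$ such that*
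$$\ell(a_k,\rho_k)=(1-\lambda_k)\varepsilon_k\ell(X)+O(\varepsilon_k^2),\qquad \liminf_k\varepsilon_k^{-1}\|a_k,\rho_k\|\ge\|X\|,$$
$$\varepsilon_k^{-2}\int_0^TE^\mu(t,\rho_{k,t})\,dt\to\mathcal E'(\mu)\quad\text{for all }\mu\in\Lambda .$$

These two lemmas are proved in Sections 9.5 and 9.6.

## 8. Proof of Theorem 4.4

**Part (a).** By Proposition 5.3 it suffices to prove (5.4). Suppose that it fails for $c_0=1/k$ at $(a_k,\rho_k)$, for every $k$. Put $\varepsilon_k^2=\mathcal G(a_k,\rho_k)$. Since $0\in\Lambda$, the maximum in (5.4) is nonnegative. Hence $\varepsilon_k\to+0$ and
$$\operatorname{dist}(\ell(a_k,\rho_k),\mathcal N)=o(\varepsilon_k),\qquad \max_{\mu\in\Lambda}Q(a_k,\rho_k,\mu)=o(\varepsilon_k^2). \tag{8.1}$$

Take the subsequence and the direction $X$ of Lemma 6.3. By Lemma 6.2, $X$ is critical. By the same lemma and (6.1), $\Omega(X,\mu)\le0$ for all $\mu\in\Lambda$. Condition (A) gives $\|X\|=0$.

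Consequently $a_k=o(\varepsilon_k)$ and $R(a_k,\rho_k,\hat\mu)=o(\varepsilon_k^2)$. Then $Q(a_k,\rho_k,\hat\mu)=\varepsilon_k^2+o(\varepsilon_k^2)$, which contradicts (8.1).

**Part (b).** The first assertion is Proposition 7.2. Let $C$ be the constant of $\gamma_1$-sufficiency, and put $c=C/(2\sqrt{r+1})$. By Lemma 7.3 it suffices to prove (4.4) for an elementary critical $X$ with $\|X\|>0$.

Fix $\mathcal E'$ and take the sequence of Lemma 7.4. For large $k$, the equation $\dot y_k=f(\rho_k,y_k)$, $y_k(0)=y(0)+a_k$, has a solution on $[0,T]$ with $\|y_k-y\|_\infty=O(\varepsilon_k)$. By Lemma 5.1, along a subsequence,
$$\delta\phi_k=(1-\lambda_k)\varepsilon_k\ell(X)+\varepsilon_k^2x+o(\varepsilon_k^2)$$
for some $x\in\mathbb R^{r+1}$. For $\mu\in\Lambda$ we have $\mu\ell(X)=0$ and $\Psi_k(\mu)=\mu\,\delta\phi_k$. Lemmas 5.1 and 6.2 therefore give
$$\mu x=R(X,\mu)+\mathcal E'(\mu). \tag{8.2}$$

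Take any pair $(a',\rho')$, with associated function $z'$, and any $\theta\ge0$. Consider the control $(1-\theta\varepsilon_k^2)\rho_k+\theta\varepsilon_k^2\rho'$ and the state $y_k+\theta\varepsilon_k^2z'$. Their residual is
$$\theta\varepsilon_k^2\big[(f_y(u,y)-f_y(\rho_k,y_k))z'+f(\rho_k,y_k)-f(u,y)+f(\rho',y)-f(\rho',y_k)\big]+o(\varepsilon_k^2),$$
which is $o(\varepsilon_k^2)$ in $L^1$. Their endpoint increment is $\delta\phi_k+\theta\varepsilon_k^2\ell(a',\rho')+o(\varepsilon_k^2)$.

Near $w$, the endpoint part of $\sigma$ is the distance from $\delta\phi$ to $\mathcal N$ in the $1$-norm. Since $\ell(X)\in\mathcal N$, Lemma 7.1 gives
$$\operatorname{dist}\big(x+\theta\ell(a',\rho'),\mathcal N\big)\ge c\|X\|^2 .$$

The vectors $\theta\ell(a',\rho')$ form a convex cone $\mathcal R$. Separating $x$ from $\mathcal N-\mathcal R$, we find $\mu$ with
$$|\mu|=1,\qquad \mu\mathcal N\le0,\qquad \mu\mathcal R\ge0,\qquad \mu x\ge c\|X\|^2 .$$
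Now
$$\mu\ell(a',\rho')=\big(\mu\phi_{y_0}(\eta)+p(0)\big)a'+\int_0^T\Delta H^\mu(t,\rho')\,dt .$$
This is nonnegative for all $(a',\rho')$, so $\mu\in\Lambda$. By (8.2),
$$\max_{\mu\in\Lambda}\big(R(X,\mu)+\mathcal E'(\mu)\big)\ge c\|X\|^2\quad\text{for every }\mathcal E'.$$

The functions $R(X,\cdot)+\mathcal E'$ form a convex set of linear functions on the convex compact set $\Lambda$. By the minimax theorem, one $\mu\in\Lambda$ serves for all $\mathcal E'$. Formula (7.1) now gives (4.4).

The last assertion of the theorem follows because $\hat\gamma\ge\gamma_1$. □

## 9. Proofs of basic lemmas

We use two consequences of the identity $B^\mu(t,v,v)=0$. First, by (2.1),
$$E^\mu(t,u(t'))\le K|t'-t|\,|Du|(I_{|t'-t|}(t)). \tag{9.1}$$
Second, uniformly in $t_0$,
$$B^\mu(t,v',v)=(b^\mu(t_0)+o(1))(v'-v)\quad\text{as }(t,v',v)\to(t_0,u(t_0),u(t_0)). \tag{9.2}$$

Write $D^cu=\mathbf n\,|D^cu|$. Let $I$ shrink to $t_0$ through closed intervals centered at $t_0$, with endpoints outside $\Theta$. By Besicovitch's theorem, for a finite measure $\lambda$ and $|D^cu|$-a.a. $t_0$, the ratio $\lambda(I)/|D^cu|(I)$ tends to the density $\lambda'(t_0)$ of $\lambda$ with respect to $|D^cu|$. In particular, $(Du)'=\mathbf n$ and $|Du|'=1$.

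### 9.1. Proof of Lemma 4.2

Let $I=[t,t']$ shrink to $t_0\notin\Theta$. By (2.1) and (9.2),
$$0\le E^\mu(t,u(t'))+E^\mu(t',u(t))=(t'-t)\big(b^\mu(t_0)Du(I)+o(|Du|(I))\big).$$
Hence $b^\mu\mathbf n\ge0$ a.e. for $|D^cu|$, that is, $D^\mu\ge0$.

Also $E^\mu(t,u(t'))=H^\mu_u(t_0)Du(I)+o(|Du|(I))$. Comparison with (9.1) gives $H^\mu_uD^cu=0$.

Since $H^\mu=p(0)\tilde f$, the transversality conditions yield
$$\mu\ell(X)=\int_{\mathbb T}d_XH^\mu=\int_0^T\langle\pi_t,H^\mu_ue\rangle\,dt+\sum_i\int_{\mathbb R_i}E^\mu(t_i,\mathfrak m_{i,s})\,ds .$$
The left side is nonpositive. On the right, $H^\mu_ue\ge0$ on $\mathcal T(u(t))$ and $E^\mu\ge0$ on $U$. So all terms vanish. □

### 9.2. Proof of Lemma 5.2

Write $\hat B=B^{\hat\mu}$. Taking limits from the right in (3.2), we get
$$|v-u(s)|\le K\Big(\sqrt{\hat E(s,v)}+|\hat B(s,u(s),v)|\Big)\quad\text{for all }s\in[0,T),\ v\in V. \tag{9.3}$$

Put $E=\hat E(t,v)$. As in Ekeland's variational principle, let $s$ minimize $\hat E(\cdot,v)+(E/\tau)|\cdot-t|$ on $[0,T]$. If $E=0$, take $s=t$. Then $|s-t|\le\tau$ and $\hat E(s,v)\le E$.

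If $0<s<T$, minimality gives
$$\hat B(s,u(s+),v)\ge-E/\tau,\qquad \hat B(s,u(s-),v)\le E/\tau .$$
The two left sides differ by at most $K\nu_\Theta(\{s\})$. Thus $|\hat B(s,u(s),v)|\le E/\tau+K\nu_\Theta(\{s\})$. Using (9.3) and $\sqrt E\le E/\tau+\tau$, we obtain
$$|v-u(s)|\le K\big(E/\tau+\tau+\nu_\Theta(\{s\})\big).$$
This also holds for $s\in\{0,T\}$, because there $\nu_\Theta(\{s\})=1$ and $V$ is bounded. It remains to add $|P(u(s)-u(t))|\le|P\,Du|(I_\tau(t))$. □

### 9.3. Proof of Lemma 6.2

The class $\mathcal F$ is stable under multiplication by continuous functions of $t$. So (C2) says that $\varepsilon_k^{-1}\Delta F(t,\rho_k)\,dt$ converges weakly\* to the projection of $d_XF$. By (C1), the integrals converge on each interval of any partition of $[0,T]$ whose interior division points lie outside $\Theta$.

Hence $z_k/\varepsilon_k\to z$ boundedly on $[0,T]\setminus\Theta$, and $\zeta_k/\varepsilon_k\to\zeta$. This settles $\ell$ and the first two terms of $R$. For the third term it suffices to show that, for scalar $F,G\in\mathcal F$,
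$$\varepsilon_k^{-2}\iint_{t'<t}\Delta F(t,\rho_k)\,\Delta G(t',\rho_k)\,dt'dt\to\iint_{\vartheta'<\vartheta}d_XF(\vartheta)\,d_XG(\vartheta'). \tag{9.4}$$

Let $\tilde\omega$ be the sum of $\omega$ and the projections of $|d_XF|$ and $|d_XG|$. Its atoms lie in $\Theta$. Fix $\kappa>0$. Choose a partition as above, consisting of short intervals $I_i$ around the finitely many atoms of mass greater than $\kappa$, and of other intervals of mass at most $2\kappa$.

On a product of two different intervals, the integral factorizes and converges. The squares of the intervals of small mass contribute at most $K\kappa$ to either side of (9.4), in the upper limit.

It remains to consider the square of $I_i$. Substitute $t=t_i+\varepsilon_ks$ and $t'=t_i+\varepsilon_ks'$. By (C3), on $|s|,|s'|\le S$ both factors converge weakly\* in $L^\infty$, so their primitives converge uniformly. This part of the integral therefore tends to the corresponding part over $\mathbb R_i\times\mathbb R_i$. The rest of the square contributes arbitrarily little if we first take $S$ large and then $I_i$ short. On the left of (9.4) this follows from (C3), and on the right from the finiteness of the measures. Letting $\kappa\to0$ proves (9.4). □

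### 9.4. Proof of Lemma 6.3

Put $\nu=dt+|Du|+\delta_0+\delta_T$. Let $\pi_{k,t}$ be the image of $\rho_{k,t}$ under $v\mapsto(v-u(t))/\varepsilon_k$. By (5.3), the masses of $\omega_k=\langle\pi_{k,t},|e|\rangle\,dt$ are bounded.

By compactness of Young measures and a diagonal argument, we may assume that $a_k/\varepsilon_k\to a$, that $\pi_k\to\pi$ narrowly, and that the narrow limits $\mathfrak m_i$ in (C3) exist. We may also assume that, weakly\*,
$$\omega_k\to\omega,\qquad \langle\pi_{k,t},e\rangle\,dt\to\beta,\qquad \varepsilon_k^{-2}\hat E(t,\rho_{k,t})\,dt\to\varkappa .$$

Consider the function of $(t,\tau,e)$ equal to $\tau^{-2}E^\mu(t,u(t)+\tau e)$ if $\tau>0$ and $u(t)+\tau e\in U$, to $q^\mu(t,e)$ if $\tau=0$, and to $+\infty$ otherwise. It is nonnegative and lower semicontinuous in $(\tau,e)$. It is Borel, since the lower limit defining $q^\mu$ can be taken over rational $\tau$ and a countable dense subset of $U$. The lower semicontinuity theorem for Young measures gives, for every interval $I$,
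$$\liminf_k\varepsilon_k^{-2}\int_IE^\mu(t,\rho_{k,t})\,dt\ge\int_I\langle\pi_t,q^\mu(t,\cdot)\rangle\,dt. \tag{9.5}$$
Taking $\mu=\hat\mu$ shows that $\pi_t$ is carried by $\mathcal T(u(t))$ for a.a. $t$. Lower semicontinuity also gives $\int\langle\pi_t,|e|\rangle\,dt<\infty$.

*Step 1: the Cantor part of $\beta$.* Let $\theta>0$, and let $\lambda$ be a finite nonnegative measure. By Fubini's theorem, every weak\* cluster point of $\varepsilon_k^{-1}\lambda(I_{\theta\varepsilon_k}(t))\,dt$ is at most $2\theta\lambda$. Hence (5.2) with $\tau=\theta\varepsilon_k$ gives
$$\omega\le K(\varkappa/\theta+\theta\nu),\qquad |P\beta|\le K\big(\varkappa/\theta+\theta\,dt+\theta\nu_\Theta\big)+2\theta|P\,Du| .$$

Letting $\theta\to\infty$ on $\nu$-null sets shows that $\omega\ll\nu$. This proves (C1).

Taking densities with respect to $|D^cu|$, we get
$$|P\beta'|\le K\varkappa'/\theta+2\theta|P\mathbf n| .$$
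Outside one $|D^cu|$-null set this holds for a countable dense set of pairs $(P,\theta)$, hence for all pairs. At a given $t$, let $P$ be the orthogonal projection onto $\mathbf n(t)^\perp$, and let $\theta\to\infty$. We obtain $\beta'=\xi\mathbf n$ for some $\xi\in L^1(|D^cu|)$.

*Step 2: the absolutely continuous part of $\beta$.* Write $\nu=\nu_a\,dt+\nu_s$, with $\nu_s$ singular. Let $c_j$ be the projection onto the ball of radius $j$, so that $|e-c_j(e)|=(|e|-j)_+$. By (5.2),
$$\langle\pi_{k,t},|e-c_j(e)|\rangle\le\frac{K\hat E(t,\rho_{k,t})}{\theta\varepsilon_k^2}+\frac{K\nu_s(I_{\theta\varepsilon_k}(t))}{\varepsilon_k}+(g_k(t)-j)_+ ,$$
where the functions $g_k(t)=K\theta+K\varepsilon_k^{-1}\int_{I_{\theta\varepsilon_k}(t)}\nu_a$ converge in $L^1$.

Letting $k\to\infty$ and then $j\to\infty$ gives $|\beta-\bar e\,dt|\le K\varkappa/\theta+K\theta\nu_s$. Take absolutely continuous parts and let $\theta\to\infty$. Together with Step 1, this proves
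$$\beta=\bar e\,dt+\xi D^cu\quad\text{on }[0,T]\setminus\Theta. \tag{9.6}$$

*Step 3: property* (C3). Apply (5.2) with $\tau=S\varepsilon_k/2$ at the points with $S\varepsilon_k\le|t-t_i|\le\alpha$. For these points $t_i\notin I_\tau(t)$, so
$$\limsup_k\omega_k\{S\varepsilon_k\le|t-t_i|\le\alpha\}\le K/S+KS\,\nu\{0<|t-t_i|\le2\alpha\}.$$
This proves (C3). Moreover, $\int_{\mathbb R_i}\langle\mathfrak m_{i,s},|v-u_i(s)|\rangle\,ds\le\omega(\{t_i\})$. Hence $X=(a,\pi,\xi,\mathfrak m)$ is a direction.

*Step 4: property* (C2). Let $t_0\notin\Theta$. Letting $\tau\to0$ in (5.2) shows that $u(t_0)$ is the only zero of $\hat E(t_0,\cdot)$.

Given $\alpha>0$, choose an open interval $O\ni t_0$ of length less than $\alpha$ on which $|u-u(t_0)|<\alpha$, and on which $\hat E(t,v)$ is bounded away from zero for $v\in V$ with $|v-u(t_0)|\ge\alpha$. Over $O$, these values of $v$ have total $\rho_{k,t}(dv)\,dt$-mass $O(\varepsilon_k^2)$. Moving that mass to $u(t)$ changes none of the first order limits and increases no $E^\mu$. In local arguments we may therefore assume that
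$$\rho_{k,t}\text{ is carried by }\{|v-u(t_0)|\le\alpha\}\quad\text{for }t\in O. \tag{9.7}$$

Let $F\in\mathcal F$, and let $\lambda$ be a weak\* cluster point of $\varepsilon_k^{-1}\Delta F(t,\rho_k)\,dt$. By (9.7),
$$|\lambda-F_v(t,u(t))\beta|\le o_\alpha(1)\,\omega\quad\text{on }O,$$
where $o_\alpha(1)\to0$ as $\alpha\to0$, uniformly in $t_0$. Countably many such intervals cover $[0,T]\setminus\Theta$. Hence $\lambda=F_v(t,u(t))\beta$ on that set. By (C3), $\lambda(\{t_i\})=\int_{\mathbb R_i}d_XF$. Together with (9.6), this proves (C2).

*Step 5: the lower bound.* Let $X$ be critical and fix $\mu\in\Lambda$. We may assume that the lower limit in (6.1) is a finite limit and that $\varepsilon_k^{-2}E^\mu(t,\rho_{k,t})\,dt\to\varkappa_\mu$ weakly\*. We bound three mutually singular parts of $\varkappa_\mu$.

First, (9.5) gives $\varkappa_\mu\ge\langle\pi_t,q^\mu(t,\cdot)\rangle\,dt$.

Second, by (2.1), uniformly for bounded $s$ and $v$,
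$$E^\mu(t_i+\varepsilon s,v)=E^\mu(t_i,v)+\varepsilon sB^\mu(t_i,u_i(s),v)+o(\varepsilon). \tag{9.8}$$
Drop the first term on the right, integrate over $|s|\le S$, and let $k\to\infty$ and then $S\to\infty$. This gives
$$\varkappa_\mu(\{t_i\})\ge\int_{\mathbb R_i}sB^\mu(t_i,u_i(s),\mathfrak m_{i,s})\,ds .$$

Third, let $t_0\notin\Theta$, and take $\alpha$ and $O$ as in (9.7). Let $I\subset O$ be a closed interval with endpoints outside $\Theta$. Put $b=b^\mu(t_0)$ and $\tau=\theta\varepsilon_k$, where now $\theta\in\mathbb R$. For $t\in I$ and $|v-u(t_0)|\le\alpha$, the inequality $E^\mu(t+\tau,v)\ge0$, together with (2.1) and (9.2), gives
$$0\le E^\mu(t,v)-\tau b(v-u(t))+b\int_t^{t+\tau}(u(s)-u(t))\,ds+o_\alpha(1)|\tau|\big(|v-u(t)|+|Du|(I_{|\tau|}(t))\big).$$
Integrate against $\varepsilon_k^{-2}\rho_{k,t}(dv)\,dt$ over $I$ and pass to the limit:
$$0\le\varkappa_\mu(I)-\theta\,b\beta(I)+\tfrac12\theta^2\,bDu(I)+o_\alpha(1)\big(|\theta|\omega(I)+\theta^2|Du|(I)\big).$$

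Divide by $|D^cu|(I)$, shrink $I$ to $t_0$, and let $\alpha\to0$. For $|D^cu|$-a.a. $t_0$ and all $\theta$ we obtain
$$\varkappa_\mu'(t_0)\ge\big(\theta\xi(t_0)-\tfrac12\theta^2\big)\,b^\mu(t_0)\mathbf n(t_0).$$
The choice $\theta=\xi(t_0)$ gives $\varkappa_\mu\ge\frac12\xi^2D^\mu$. Adding the three bounds proves (6.1). □

### 9.5. Proof of Lemma 7.3

Regard $\|X\|$ as the total mass of a measure on the disjoint union of four pieces: one point, the pairs $(t,e)$, a Lebesgue null Borel set $Z\subset[0,T]\setminus\Theta$ carrying $D^cu$, and the pairs $(i,s)$.

For a measurable $\alpha$ on this union with $0\le\alpha\le1$, let $\alpha X$ be the direction with components
$$\alpha a,\qquad \alpha\pi_t+(1-\langle\pi_t,\alpha\rangle)\delta_0,\qquad \alpha\xi,\qquad \alpha\mathfrak m_{i,s}+(1-\alpha)\delta_{u_i(s)} .$$
The integrands in (4.2) are nonnegative, so $\mathcal E(\alpha X,\mu)\le\mathcal E(X,\mu)$. As $\alpha\to1$ in $L^1$, we have $\|\alpha X\|\to\|X\|$, and $d_{\alpha X}F\to d_XF$ in total variation. Hence $R(\alpha X,\cdot)\to R(X,\cdot)$ uniformly on $\Lambda$.

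The map $\alpha\mapsto\ell(\alpha X)$ extends to a linear map, continuous for the $L^1$ norm, from $L^\infty$ onto a subspace $Y\subset\mathbb R^{r+1}$. This map is open on $L^\infty$. So, given $0<\kappa<1$, there are finitely many functions $\alpha_l$ with $1-\kappa\le\alpha_l\le1$ whose images contain $(1-\kappa/2)\ell(X)$ in the interior of their convex hull, relative to $Y$. This interior property survives small $L^1$ perturbations of the $\alpha_l$.

We make two such perturbations. First, decrease each $\alpha_l$ slightly on $Z$, so that $\alpha_l\xi$ takes finitely many values. Second, multiply all $\alpha_l$ by the indicator of one set whose complement has small mass. By inner regularity and Lusin's theorem, this set can be taken to consist of:

- the distinguished point;
- the pairs $(t,e)\in G_j$ with $t$ in a compact set $Z_0$ disjoint from $Z\cup\Theta$;
- a compact subset of $Z$ on which all $\alpha_l\xi$ are continuous;
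- bounded intervals in finitely many $\mathbb R_i$.

Every convex combination $\alpha$ of the new functions gives an elementary direction. One of them satisfies $\ell(\alpha X)=(1-\kappa/2)\ell(X)\in\mathcal N$. Letting $\kappa$ and the size of the perturbations tend to zero proves the lemma. □

### 9.6. Proof of Lemma 7.4

*Step 1: construction.* Suppose first that $\mathcal E'=\mathcal E_h$. For small $\varepsilon>0$, define $\rho^\varepsilon$ on the following disjoint sets.

- For $t\in Z_0$, let $\rho^\varepsilon_t$ be the image of $\pi_t$ under a Borel map $v^\varepsilon(t,e)$ that selects a point of $U$ nearest to $u(t)+\varepsilon e+\varepsilon^2h(t,e)$.
- On $W_l=\{t\mid\operatorname{dist}(t,Z_l)\le|\theta_l|\varepsilon\}$, $1\le l\le N$, use the control $u(t+\theta_l\varepsilon)$.
- For the finitely many exceptional $i$ and $|s|\le S$, put $\rho^\varepsilon_{t_i+\varepsilon s}=\mathfrak m_{i,s}$.

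Elsewhere use $u(t)$. For a convex combination $\mathcal E'$, take the same combination of these relaxed controls.

On $Z_0$, the definition of $G_j$ shows that $(v^\varepsilon-u-\varepsilon e)/\varepsilon^2$ is bounded, and this quotient tends to $h$ pointwise. Since $H^\mu_ue=0$, dominated convergence gives the required limits on $Z_0$, both in (C2) and for the excess. Near $t_i$, the required limits follow from continuity, (9.8) and Lemma 4.2.

On $W_l$ put $\tau=\theta_l\varepsilon$. Let $\psi$ be a bounded Borel function, continuous at the points of $Z_l$. Fubini's theorem and dominated convergence give
$$\varepsilon^{-1}\int_{W_l}\psi(t)\big(u(t+\tau)-u(t)\big)\,dt\to\theta_l\int_{Z_l}\psi\,D^cu,$$
$$\varepsilon^{-2}\int_{W_l}\psi(t)\int_t^{t+\tau}\big(u(t+\tau)-u(s)\big)\,ds\,dt\to\tfrac12\theta_l^2\int_{Z_l}\psi\,D^cu .$$
Indeed, each left side is the integral against $Du$ of a bounded kernel. The kernels tend to $\theta_l\psi$ and $\frac12\theta_l^2\psi$ on $Z_l$, and to zero outside $Z_l$. On $Z_l$ we have $Du=D^cu$.

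The compact set $Z_l$ contains no jump point, so the oscillation of $u$ on $I_{|\tau|}(t)$ tends to zero uniformly for $t\in W_l$. The first limit, with $\psi=F_v(t,u(t))$, therefore gives (C2) on $W_l$. The second, with $\psi=b^\mu$, together with (2.1) and (9.2), gives
$$\varepsilon^{-2}\int_{W_l}E^\mu(t,u(t+\tau))\,dt\to\tfrac12\theta_l^2D^\mu(Z_l).$$
By the first limit and lower semicontinuity of the total variation, the normalized mass on $W_l$ has lower limit at least $|\theta_l||D^cu|(Z_l)$. Its cluster measures are at most $2|\theta_l||D^cu|$, so they have no atoms.

Property (C3) is immediate, because every $t_i$ has positive distance from the sets $Z_l$. Thus a suitable sequence of the triples $(\varepsilon a,\rho^\varepsilon,\varepsilon)$ converges to $X$ and has all the asserted properties but one. So far we know only that
$$x_\varepsilon:=\ell(\varepsilon a,\rho^\varepsilon)-\varepsilon\ell(X)=o(\varepsilon).$$

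*Step 2: location of the error.* Put $F(t,v)=\phi_{y_T}(\eta)\Phi(T)\tilde f(t,v)$ and $F^0(t)=F(t,u(t))$. Then $\ell(0,\rho)=\int\Delta F(t,\rho)\,dt$. The computation that led to (2.1) gives $|\partial_tF(t,v)|\le K|v-u(t)|$ for bounded $v$. Hence
$$|F(t,u(t'))-F^0(t')|\le K|t'-t|\,|Du|(I_{|t'-t|}(t)). \tag{9.9}$$

Let $Y$ be the span of the differences $F^0(t')-F^0(t)$ with $t,t'\notin\Theta$. All values and one-sided limits of $F^0$ lie in one coset of $Y$. We claim that
$$\operatorname{dist}(x_\varepsilon,Y)=O(\varepsilon^2).$$

The set $Z_0$ contributes $O(\varepsilon^2)$ to $x_\varepsilon$. By (9.9), the integral of $\Delta F$ over $W_l$ is within $O(\varepsilon^2)$ of $Y$. Its normalized limit, which is the corresponding part of $\ell(X)$, therefore belongs to $Y$. Finally, at $t=t_i+\varepsilon s$,
$$\Delta F(t,\rho^\varepsilon)=\big[F(t_i,\mathfrak m_{i,s})-F(t_i,u_i(s))\big]+\big[F(t_i,u_i(s))-F^0(t)\big]+O(\varepsilon),$$
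and the second bracket lies in $Y$. This proves the claim.

*Step 3: correction.* If $Y=\{0\}$, take $\lambda_k=0$. Otherwise choose intervals $I_j$, with endpoints outside $\Theta$, such that the increments $x^j$ of $F^0$ over them form a basis of $Y$. Let $v_j^\pm$ equal $u(t\pm\varepsilon)$ on $I_j$ and $u(t)$ elsewhere.

By (9.9), $\ell(0,v_j^\pm)=\pm\varepsilon x^j+o(\varepsilon)$, and these vectors are within $O(\varepsilon^2)$ of $Y$. Also $\|0,v_j^\pm\|=O(\varepsilon)$, and $\int E^\mu(t,v_j^\pm)\,dt=O(\varepsilon^2)$ by (9.1).

The convex hull of the orthogonal projections of these vectors onto $Y$ contains a ball of $Y$ centered at $0$, with radius proportional to $\varepsilon$. Since $x_\varepsilon=o(\varepsilon)$, there are $\lambda_\varepsilon\to+0$ and convex combinations $\tilde\rho^\varepsilon$ of the measures $\delta_{v_j^\pm}$ such that
$$(1-\lambda_\varepsilon)x_\varepsilon+\lambda_\varepsilon\ell(0,\tilde\rho^\varepsilon)\perp Y .$$
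By Step 2, this vector is $O(\varepsilon^2)$. Hence the pair
$$\big((1-\lambda_\varepsilon)\varepsilon a,\ (1-\lambda_\varepsilon)\rho^\varepsilon+\lambda_\varepsilon\tilde\rho^\varepsilon\big)$$
has the required value of $\ell$. The correction changes the mass by $o(\varepsilon)$ and the integral of the excess by $o(\varepsilon^2)$, so the other properties persist. □

## 10. Control sets given by inequalities

*Proof of Proposition 4.5.* (a) Let $v\in U$ and $e\in\mathcal T(v)$. Positive independence gives a vector $d$ with $g_j'(v)d<0$ for all active $j$. Let $J$ be the set of active $j$ with $g_j'(v)e=0$, and put
$$\mathcal T'=\{h\mid g_j'(v)h+\tfrac12g_j''(v)[e,e]\le0,\ j\in J\}.$$
If $h\in\mathcal T'$ and $\kappa>0$, then $v+\varepsilon e+\varepsilon^2(h+\kappa d)\in U$ for small $\varepsilon$. Hence $\mathcal T'\subset\mathcal T^2(v,e)$.

For a sequence as in Definition 4.3, Taylor's formula gives $g_j'(v)h_k+\frac12g_j''(v)[e,e]\le o(1)$ for $j\in J$. So $h_k+o(1)d\in\mathcal T'$. This proves regularity and the equality $\mathcal T'=\mathcal T^2(v,e)$.

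The formula for $q^\mu$ follows from (4.3) by linear programming duality. Indeed, $H^\mu_ue=0$ forces every admissible $\alpha$ to vanish outside $J$.

(b) In [15] the active gradients are linearly independent, so $\alpha=\alpha^\mu(t)$ is unique and linear in $\mu$. Condition (3.1) holds for some multiplier. Further, the maximum over a subset of $\Lambda$ of the forms
$$\tfrac12\mu\phi''(\eta)[\delta\eta,\delta\eta]+\tfrac12\int_0^T(pf+\alpha^\mu g)_{ww}[\delta w,\delta w]\,dt \tag{10.1}$$
is at least $C_{\mathcal K}(|\delta y(0)|^2+\|\delta u\|_2^2)$, with $C_{\mathcal K}>0$. This is required for all solutions of $\delta\dot y=f'(w)\delta w$ with bounded $\delta u(t)\in\mathcal T(u(t))$ and $\phi'(\eta)\delta\eta\in\mathcal N$.

By (3.1) and (2.1), for a.a. $t,t'$,
$$c|u(t')-u(t)|^2\le E^\mu(t,u(t'))+E^\mu(t',u(t))\le K|t'-t|\,|u(t')-u(t)| .$$
Thus $u$ is Lipschitz, $D^cu=0$, $\Theta=\{0,T\}$, and (3.1) holds for every $t$. By Lemma 4.2, every critical direction has $\mathfrak m_{i,s}=\delta_{u_i(s)}$ a.e.

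Let $X$ be elementary and critical, and take a partition of $[0,T]$. By Lyapunov's theorem there is a measurable $\delta u(t)\in\operatorname{supp}\pi_t$ such that
$$\int_IG(t,\delta u(t))\,dt=\int_I\langle\pi_t,G(t,\cdot)\rangle\,dt$$
on each interval $I$ of the partition, for each of the finitely many functions $G$ given by
$$e,\qquad \Phi^{-1}f_u(u,y)e,\qquad |e|^2,\qquad (H^\mu_{uu}+\alpha^\mu g''(u))[e,e].$$
Here $\mu$ runs over a basis of the span of $\Lambda$.

The corresponding solution $\delta y$ with $\delta y(0)=a$ has $\delta\eta=\zeta$, so the assumed inequality applies to it. As the mesh tends to zero, $\delta u\to\bar e$ weakly\* and $\delta y\to z$ uniformly. By (a), the forms (10.1) tend to $\Omega(X,\mu)$ uniformly on $\Lambda$. Therefore
$$\max_{\mu\in\Lambda}\Omega(X,\mu)\ge C_{\mathcal K}\Big(|a|^2+\int_0^T\langle\pi_t,|e|^2\rangle\,dt\Big)\ge\frac{C_{\mathcal K}}{1+T}\|X\|^2 .$$
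By Lemma 7.3, inequality (4.4) holds for all critical directions, and (A) follows. Since (3.1) implies transversal growth and $\hat\gamma\ge\min\{1,C\}\gamma_\Gamma$, Theorem 4.4(a) gives the conclusion of [15, Thm. 4.1]. □
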